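# Which topologies allow a complete compositional parametrization of distributed $L_2$-bounded operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed operator with prescribed $L_2$-gain can be trained without constraints by interconnecting freely parametrized sub-operators of bounded gain. We determine the topologies on which this architecture loses nothing. Time is discrete, links have integer delays and carry vectors of any dimension, and no cycle is delay-free. We prove that every time-invariant operator that respects the delays and has gain below one is an interconnection of unit-gain sub-operators if and only if the causal order of the topology contains no *crown*. The equivalence holds for rational linear systems. It holds with incremental gains for Lur'e models, such as recurrent equilibrium networks, whose linear part respects the delays and passes a strict centralized small-gain test. It holds for arbitrary nonlinear operators with non-incremental gains, if the sub-operators may be discontinuous and have infinite memory. Every tree becomes crown-free when relays are placed on its two-way links. On strongly connected crown-free topologies, a closed-form free parametrization reaches all these linear and Lur'e models of a given order. For linear targets we also find the exact worst-case loss in gain: $\sqrt2$ on two-way unit-delay trees without relays, a Lebesgue constant $\sim\frac2\pi\log N$ on directed rings of $N$ nodes with positive delays, and $\sqrt N$ on complete unit-delay graphs.

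## I. Introduction

Massai, Saccani, Furieri and Ferrari-Trecate [1] showed how to learn a networked operator by unconstrained gradient descent while keeping its incremental $L_2$-gain below a prescribed value. Each node holds a freely parametrized sub-operator, and the local gains are chosen so that the local dissipation inequalities add up to a global one. They point out that the resulting map is not surjective.

Two losses are involved. One comes from the rule that selects the local gains, and better rules can reduce it. The other belongs to the architecture. An operator may respect all communication constraints and have small gain, and yet admit no realization whose gain can be certified node by node. Larger sub-operators and wider links cannot repair such a loss. It matters in control, where the robustness margin fixes the admissible gain of the learned operator [3].

This paper determines when the second loss vanishes, and computes it on basic topologies where it does not.

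*Related works.* Compositional dissipativity gives sufficient conditions for the gain of a given interconnection [4], [5]. The papers [1]–[3] turn these conditions into free parametrizations, with local models such as Recurrent Equilibrium Networks (RENs) [6]. Network realizability theory [7], [8] constructs stable realizations on a graph, without requiring local certificates of the true gain.

The closest mathematical results come from operator theory. Kummert [9] and Agler [10] constructed contractive realizations of two-variable transfer functions. We borrow the isometric completion and the "lurking isometry" argument from that theory; see [11]. Davidson, Paulsen and Power [12] proved Andô-type dilation theorems for algebras of one-way trees. Davidson [13] characterized the finite partial orders whose locally contractive representations have unitary dilations. Dilation is dual to contractive factorization, so the existence question for *finite linear maps* should be credited to [13]. Our proofs do not use these dilation theorems.

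The lattice in Section IV extends the Schur parametrization of matrix contractions [14]. Its nonlinear version is related to variable elimination on $\beta$-acyclic hypergraphs [15]. Our lower bounds adapt the idea behind Parrott's example [16]. The constant we obtain for rings is known as a Schur multiplier norm [17].

*Contributions.*

- Theorem 1 characterizes the delay topologies on which the architecture is complete, for the three classes listed in the abstract.
- Theorem 2 gives a complete free parametrization with explicit dimensions, for linear and Lur'e models on strongly connected crown-free topologies.
- Theorem 3 gives the exact loss for linear targets on three families of topologies. Its lower bounds allow arbitrary nonlinear sub-operators.

Completeness always refers to input-output maps. The signals on the links are hidden and are ours to design.

## Notation

Signals are indexed by $\mathbb Z$ and vanish at all sufficiently negative times. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. The set of stable, proper, real rational matrices is $\mathcal{RH}_\infty$. For $H=\sum_{k\ge0}H[k]z^{-k}$ in this set, $\|H\|$ is the $H_\infty$ norm. The imaginary unit is $\mathrm i$. The orthogonal matrix $\Pi_k\in\mathbb R^{k\times k}$ maps $(x_1,\dots,x_k)$ to $(-x_k,x_1,\dots,x_{k-1})$. Its eigenvalues are the roots of $w^k=-1$.

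## II. Preliminaries

All operators are causal and time-invariant, and map zero to zero.

**Definition 1.** An operator $u\mapsto y$ has *gain* at most $\gamma$ if $\sum_{t\le T}|y(t)|^2\le\gamma^2\sum_{t\le T}|u(t)|^2$ for all $u$ and $T$. It has *incremental gain* at most $\gamma$ if the same holds for differences of trajectories.

By the bounded real lemma, every $H\in\mathcal{RH}_\infty$ with $\|H\|\le1$ has a minimal realization whose matrix $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ is a contraction.

**Definition 2.** A *Lur'e operator* $\Psi:u\mapsto y$ is given by
$$
(y,v)=H(u,w),\qquad w(t)=\sigma(v(t)).\tag{1}
$$
Here $H\in\mathcal{RH}_\infty$ satisfies $\|H\|\le1$, and its block from $w$ to $v$ has norm below one. The map $\sigma$ acts entrywise by 1-Lipschitz functions vanishing at zero, called *neurons*. We call $\Psi$ *strict* if $\|H\|<1$.

The contraction principle gives a unique solution of (1) at each time. Since $\sigma$ does not expand increments, $\Psi$ has incremental gain at most one.

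A bias-free REN with $\sigma(0)=0$ that satisfies the strict matrix inequality of [6] for the bound $\gamma$ has the form $d\mapsto\Psi(\gamma d)$ with $\Psi$ strict. To see this, replace $w$ by $2w-v$ and scale both neuron signals by $(\Lambda/2)^{1/2}$, where $\Lambda$ is the diagonal multiplier.

We need one combinatorial result. A zero-one matrix $P$ is *totally balanced* if it has no $k\times k$ submatrix, $k\ge3$, that is the incidence matrix of a cycle. The rows and columns of such a matrix can be numbered so that
$$
r<r',\quad j<j',\quad P_{rj}=P_{rj'}=P_{r'j'}=1\quad\Longrightarrow\quad P_{r'j}=1.\tag{2}
$$
This is the $\Gamma$-free ordering theorem [18], [19], with the columns reversed.

## III. Setting, models, and problem formulation

A *topology* $\mathcal G$ has nodes $1,\dots,N$ and finitely many directed links $\ell$ with integer delays $\delta_\ell\ge0$. Every directed cycle has positive total delay. Let $\tau_{ij}$ be the least delay of a path from $j$ to $i$, with $\tau_{ii}=0$, and $\tau_{ij}=\infty$ if there is no path.

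An *event* is a pair $(i,t)$ of a node and a time. Events are partially ordered by
$$
(j,s)\preceq(i,t)\iff t-s\ge\tau_{ij}.
$$

Node $i$ has an exogenous input $d_i$ and an output $e_i$, possibly of dimension zero. An operator $d\mapsto e$ is *distributed* if $e_i(t)$ depends only on the inputs at events $\preceq(i,t)$. These are exactly the operators that can be implemented on $\mathcal G$ when no gain certificate is required. A Lur'e operator is called distributed if its neurons are assigned to nodes in such a way that its linear part is distributed.

**Definition 3.** A *network model with bound $\gamma$* assigns a finite-dimensional signal $m_\ell$ to each link. It assigns to each node an operator of gain at most one,
$$
\Sigma_i:\ \big(\gamma d_i,\ (m_\ell(\cdot-\delta_\ell))_{\ell\text{ into }i}\big)\longmapsto\big(e_i,\ (m_\ell)_{\ell\text{ out of }i}\big).
$$
The model is *linear* if every $\Sigma_i$ is in $\mathcal{RH}_\infty$.

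The delay-free links form an acyclic graph, so every model is well posed and defines a distributed operator.

We represent memory by adding a *self-link* of delay one at each node. By the bounded real lemma, a linear model then consists of one constant contraction $K_i$ per node, with the state on the self-link. A link or self-link $\ell$ from $j$ to $i$ gives, for each $t$, an *arc* from $(j,t)$ to $(i,t+\delta_\ell)$. Thus $x\preceq y$ exactly when a path of arcs leads from $x$ to $y$.

In any model, set $E_{\ell,t}=|m_\ell(t)|^2$ on links. On the self-link of node $i$, let $E_{\ell,t}$ be the input energy of $\Sigma_i$ minus its output energy, both accumulated up to time $t$. In a linear model we may use the squared norm of the state instead. In both cases
$$
|e_i(t)|^2+\sum_{\ell\text{ out of }i}E_{\ell,t}\ \le\ \gamma^2|d_i(t)|^2+\sum_{\ell\text{ into }i}E_{\ell,t-\delta_\ell},\tag{3}
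$$
where the sums include the self-link. Each $E_{\ell,t}$ is nonnegative and *local*: it depends only on the inputs at or below the starting event of its arc.

Let $\mathcal D$ be a downward closed set of events whose times are bounded above. Summing (3) over $\mathcal D$ gives
$$
\sum_{x\in\mathcal D}|e(x)|^2+\sum_{\text{arcs leaving }\mathcal D}E_{\ell,t}\ \le\ \gamma^2\sum_{x\in\mathcal D}|d(x)|^2.\tag{4}
$$
In particular, the model has gain at most $\gamma$. If all $\Sigma_i$ have incremental gain at most one, the same argument bounds its incremental gain by $\gamma$.

**Remark 1.** With strictly causal sub-operators, the parametrization in [1, Thm. 1] produces network models with unit delays. There $u=My+d$ and $e=y$. Send $\sqrt{|M_{jk}|}\,y_k$, computed one step ahead, to the node that owns $u_j$. Let $c_i$ and $r_i$ be the largest absolute column and row sums of $M$ at node $i$.

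That node emits at most $1+c_i$ times the energy of $y_i$. By Cauchy–Schwarz, the energy of $u_i$ is at most $r_i+\gamma^{-2}$ times the energy the node receives. The local gains in [1] satisfy $(1+c_i)\gamma_i^2(r_i+\gamma^{-2})\le1$, as required. Definition 3 does not include general certificates that use the norm of a network-wide coupling matrix, such as the second construction in [3].

For a distributed $H\in\mathcal{RH}_\infty$, let $\kappa(H)$ be the infimum of the bounds of its linear models. The *price* of the topology is
$$
\operatorname{price}(\mathcal G)=\sup_{H\ne0}\frac{\kappa(H)}{\|H\|},
$$
where the inputs and outputs may have any dimensions.

**Problem 1.** Determine the topologies on which every distributed operator of gain below $\gamma$ has a model with bound $\gamma$. On these, find a free parametrization, that is, one with unconstrained real parameters, that reaches all models of a given order. On other topologies, compute the price.

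**Definition 4.** A *crown of order* $k\ge2$ consists of events $a_1,\dots,a_k,b_1,\dots,b_k$ such that:

1. $a_l\preceq b_r$ if and only if $r-l\in\{0,1\}$ modulo $k$;
2. no event $x$ satisfies $a_l,a_{l'}\preceq x\preceq b_r,b_{r'}$ with $l\ne l'$ and $r\ne r'$.

For $k\ge3$, the second condition follows from the first. A topology is *crown-free* if it has no crown of any order.

## IV. Main results

We first build a circuit that routes energy over a finite horizon. We then pass to time-invariant models and prove the converse.

### A. A lattice that respects the delays

Let $\mathcal G$ be crown-free. The absence of crowns of order two gives the following property.

> **(I)** If $a,a'\preceq b_1,\dots,b_n$ with $n\ge1$, some event $x$ satisfies $a,a'\preceq x\preceq b_1,\dots,b_n$.

For $n=1$ take $x=b_1$. If $x'$ works for $b_1,\dots,b_{n-1}$, take an event between the pair $a,a'$ and the pair $x',b_n$.

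Consider the *window* of events with times in $\{0,\dots,L-1\}$. Index its scalar inputs by $j$ and its scalar outputs by $r$. Set $P_{rj}=1$ if the event of input $j$ is $\preceq$ the event of output $r$, and $P_{rj}=0$ otherwise. A cycle submatrix of $P$ would give a crown, so we may assume (2).

Write $U_j^r=\{r'\ge r:P_{r'j}=1\}$. If row $r$ has its ones in columns $j_1<\dots<j_k$, then (2) gives
$$
U^r_{j_1}\supseteq U^r_{j_2}\supseteq\dots\supseteq U^r_{j_k}\ni r.\tag{5}
$$

Start a *column wire* at each input, and process the rows in increasing order. Before row $r$, the end of wire $j$ will lie below all outputs in $U_j^r$. Row $r$ is processed in two steps.

1. For $l=2,\dots,k$, extend wire $j_l$ to an event that is above the current ends of wires $j_{l-1}$ and $j_l$, and below all outputs in $U^r_{j_l}$. Such an event exists by (5) and (I).
2. Place a gate at the end of each wire $j_l$. Run a *row wire*, initially carrying zero, through these $k$ gates in order and then to output $r$.

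Each gate has one row wire and one column wire passing through it. The final values of the column wires are discarded. We call this circuit the *lattice*. It is acyclic and depends only on the topology and the ports. Every wire segment moves forward in $\preceq$, so it can be routed along arcs inside the window.

**Proposition 1.** Let each gate be a plane rotation through an angle in $(-\pi/2,\pi/2)$. The map from the angles to the input-output matrix $T$ is a real-analytic diffeomorphism onto
$$
\{T:\ \|T\|<1,\ \ T_{rj}=0\text{ whenever }P_{rj}=0\}.
$$

*Proof.* The gates of the first row compute, from $y_0=0$,
$$
y_l=\cos\theta_l\,y_{l-1}+\sin\theta_l\,u_{j_l},\qquad u'_{j_l}=-\sin\theta_l\,y_{l-1}+\cos\theta_l\,u_{j_l}.
$$
The first output is $y_k=au$, where $a_{j_l}=\sin\theta_l\prod_{l'>l}\cos\theta_{l'}$. These are analytic spherical coordinates on the open unit ball of $\mathbb R^k$.

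The new column signals are $u'=Yu$. On $j_1,\dots,j_k$ the matrix $Y$ is lower triangular with positive diagonal, and elsewhere it is the identity. Rotations preserve energy, so $a^\top a+Y^\top Y=I$. If $T'$ is the matrix of the remaining lattice, then
$$
T=\begin{bmatrix}a\\T'Y\end{bmatrix},\qquad I-T^\top T=Y^\top(I-T'^\top T')Y.
$$
Hence $\|T\|<1$ if and only if $\|T'\|<1$.

Right multiplication by $Y$ or $Y^{-1}$ replaces column $j_l$ by a combination of columns $j_l,\dots,j_k$. By (5), this preserves the pattern of the remaining rows. So any admissible $T$ determines, analytically, the first angles and an admissible $T'$. Induction on the number of rows finishes the proof. ∎

The same lattice carries nonlinear energy flows.

**Proposition 2.** Give input $j$ a variable $\xi_j$ and a supply $s_j(\xi_j)\ge0$ with $\inf s_j=0$. Give output $r$ a demand $q_r(\xi)\ge0$ that depends only on those $\xi_j$ with $P_{rj}=1$. Suppose that $\sum_rq_r\le\sum_js_j$ for all $\xi$.

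Then the wire segments can be labelled with nonnegative functions of $\xi$ that equal $s_j$ at the inputs, equal $q_r$ at the outputs, and have their sum conserved at each gate. Each label depends only on the variables at or below the starting event of its segment.

*Proof.* Before row $r$, let $W_j\ge0$ be the label of column wire $j$. We maintain three properties:

1. $W_j$ depends only on $\xi_j$ and on those $\xi_{j'}$ with $j'<j$ and $U^r_{j'}\supseteq U^r_j$.
2. $\inf_{\xi_j}W_j=0$ for all values of the other variables.
3. $\sum_jW_j\ge\sum_{r'\ge r}q_{r'}$.

They hold initially with $W_j=s_j$. By property 1, $W_{j_l}$ depends only on $\xi_{j_1},\dots,\xi_{j_l}$. Put
$$
h=\sum_{l=1}^kW_{j_l}-q_r .
$$
Fix $\xi_{j_1},\dots,\xi_{j_k}$. Choose the other variables in increasing order, making each corresponding $W_j$ arbitrarily small. This leaves $h$ unchanged, so property 3 gives $h\ge0$.

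Let $h_l$ be the infimum of $h$ over $\xi_{j_{l+1}},\dots,\xi_{j_k}$. Choosing these variables in the same way shows that
$$
R_l:=\sum_{l'\le l}W_{j_{l'}}-h_l\ge0 .
$$
In particular $h_0=0$, $R_0=0$ and $R_k=q_r$.

After gate $l$, label the row wire by $R_l$ and the column wire by $W'_{j_l}=h_l-h_{l-1}\ge0$. Then
$$
R_{l-1}+W_{j_l}=R_l+W'_{j_l}.
$$
Both new labels depend only on $\xi_{j_1},\dots,\xi_{j_l}$, whose events lie below the gate. Property 1 persists by (5). Property 2 persists because $h_{l-1}=\inf_{\xi_{j_l}}h_l$. Property 3 persists because the sum of the column labels has decreased by exactly $q_r$. ∎

### B. Operations on models and an obstruction

**Lemma 1.** On any topology, the following hold for distributed elements of $\mathcal{RH}_\infty$.

1. $\kappa(H_1+H_2)\le\kappa(H_1)+\kappa(H_2)$.
2. $\kappa(H)\le\sqrt N\,\|H\|$.
3. (Folding.) Let a map from $\mathcal G'$ to $\mathcal G$ preserve the ends and delays of links, self-links included. Suppose that it sends exactly $L$ nodes to each node $i$, all with the port dimensions of $i$. For $H'$ on $\mathcal G'$, put $H_{ij}=\frac1L\sum_{i'\mapsto i,\ j'\mapsto j}H'_{i'j'}$. Then $\kappa(H)\le\kappa(H')$.

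*Proof.* 1) Run models with bounds $\gamma_1,\gamma_2$ in parallel. At each node, split the input and recombine the outputs with the weights $\sqrt{\gamma_k/(\gamma_1+\gamma_2)}$.

2) Node $j$ applies the column with entries $z^{\tau_{ij}}H_{ij}/\|H\|$, over the nodes $i$ that it can reach. This column is causal and has gain at most one. Entry $i$ is forwarded to node $i$ along a fastest path, on its own channels. Each node outputs $1/\sqrt N$ times the sum of the entries addressed to it.

3) Stack the nodes and links that have the same image. Give each of the $L$ copies of a node its input divided by $\sqrt L$, and divide the sum of their outputs by $\sqrt L$. ∎

For the lower bounds, let $\Omega$ be a finite group of roots of unity. A complex port means two real ports, and one real port suffices if $\Omega=\{\pm1\}$.

**Lemma 2.** Let $\mathcal D$ be as in (4), and give each of $a_1,\dots,a_k\in\mathcal D$ its own input port. For $x\in\mathcal D$ put $I(x)=\{l:a_l\preceq x\}$ and choose $\phi^x\in\Omega^{I(x)}$. Assume that, for every arc $x\to y$ within $\mathcal D$, the restriction of $\phi^y$ to $I(x)$ lies in $\Omega\phi^x$.

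Let $d^x$ equal $\phi^x_l$ in port $l$ at event $a_l$ for $l\in I(x)$, and zero elsewhere. If a complex-linear $H$ (real-linear if $\Omega=\{\pm1\}$) has a network model with bound $\gamma$, linear or not, then
$$
\sum_{x\in\mathcal D}|(Hd^x)(x)|^2\le\gamma^2k.\tag{6}
$$

*Proof.* At each event $x$, average (3) over the inputs $\omega d^x$, $\omega\in\Omega$. By locality and the assumption, an arc within $\mathcal D$ has the same average energy at both ends. Sum over $x\in\mathcal D$; only finitely many terms are nonzero. Internal arcs cancel, no arc enters $\mathcal D$, and arcs that leave it have nonnegative energy. ∎

### C. The topologies that lose nothing

**Theorem 1.** For a topology $\mathcal G$ the following are equivalent, where (b)–(d) range over all $\gamma>0$ and all port dimensions.

- **(a)** $\mathcal G$ is crown-free.
- **(b)** Every distributed $H\in\mathcal{RH}_\infty$ with $\|H\|<\gamma$ has a linear model with bound $\gamma$.
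- **(c)** For every strict distributed Lur'e operator $\Psi$, the map $d\mapsto\Psi(\gamma d)$ has a model with bound $\gamma$ in which each $\Sigma_i$ is a Lur'e operator with the neurons of node $i$.
- **(d)** Every distributed operator of non-incremental gain below $\gamma$ has a model with bound $\gamma$. No continuity or finite state dimension is required of its sub-operators.

If $\mathcal G$ has a crown of order $k$, some distributed finite impulse response system of gain one has no model, linear or not, with bound below $1/\cos(\pi/2k)$.

*Proof.* **(a)⇒(b).** Take $g>\|H\|$. On a window of length $L$, the matrix of $H/g$ is a strict contraction with pattern $P$. Realize it by Proposition 1 and route the wires along arcs. The gates and wires at each event combine into one contraction.

Regard the events of the window as nodes, and its arcs as links with their delays. We obtain a linear model with bound $g$ whose transfer function from $(j,s)$ to $(i,t)$ is $H_{ij}[t-s]z^{-(t-s)}$. Folding it onto $\mathcal G$ gives the Fejér mean
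$$
H_L=\sum_{k=0}^{L-1}\Big(1-\frac kL\Big)H[k]z^{-k}.
$$
Thus $\kappa(H_L)\le\|H\|$. The difference $H-H_L$ is rational and distributed, and its norm tends to zero. By Lemma 1,
$$
\kappa(H)\le\|H\|+\sqrt N\,\|H-H_L\|\longrightarrow\|H\|.
$$
The bound of a model can always be increased by attenuating its inputs, so (b) follows.

**(b)⇒(c).** Let $H$ be the linear part of $\Psi$. Take a linear model of $H$ with a bound $\rho\in(\|H\|,1)$. Its node $i$ receives $\rho(\gamma d_i,w_i)$ and produces $(e_i,v_i)$, besides the link signals. Close the loop $w_i=\sigma(v_i)$ inside the node. The local block from $w_i$ to $v_i$ has norm at most $\rho$, so the node is a Lur'e operator. The network solves (1) with $u=\gamma d$, and that solution is unique.

**(a)⇒(d).** Let $F$ have gain at most $g<\gamma$. On a window of length $L$, apply Proposition 2 with supplies $g^2\xi_j^2$ and with the squared outputs of $F$ as demands. Adding the labels routed through each arc gives local functions $E^L_{\ell,s}\ge0$ that satisfy (3) in the window with bound $g$. We set them to zero on arcs not contained in the window.

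Let $d^{t,s}$ be the shift of $d$ that moves time $t$ to time $s$, restricted to the window. Fix a free ultrafilter on the positive integers and, along it, define
$$
E_{\ell,t}(d)=\lim_L\frac1L\sum_{s=0}^{L-1}E^L_{\ell,s}(d^{t,s}).
$$
The limit exists because (4) bounds every term by $g^2\sum_{t'\le t}|d(t')|^2$. These functions are nonnegative, local and shift-invariant, and they vanish before $d$ starts.

Average (3) at $(i,s)$, with input $d^{t,s}$, over $s$. Since $d^{t,s}=d^{t-\delta,s-\delta}$, the incoming terms give exactly the averages that define $E_{\ell,t-\delta_\ell}$. Moreover, $F(d^{t,s})_i(s)=F(d)_i(t)$ for all $s$ above a threshold independent of $L$. Hence $E$ satisfies (3) for $F$ with bound $g$.

We now turn this flow into sub-operators. Let $\varepsilon^2=(\gamma^2-g^2)/N$. Each node $j$ sends a copy of $\varepsilon d_j$ along a fastest path to each node it can reach. Node $i$ then knows at time $t$ all inputs below $(i,t)$. It outputs $F(d)_i(t)$, and sends the additional scalar $\sqrt{E_{\ell,t}(d)}$ on each outgoing link.

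Sum (3) over time at node $i$. The self-link terms telescope, forwarding preserves energy, and the new copies cost at most $N\varepsilon^2$ times the energy of $d_i$. So along network trajectories, the accumulated output energy of the node never exceeds its accumulated input energy.

For arbitrary incoming signals, let the node output zero at any time when its nominal output would violate this inequality. The resulting operator is causal and time-invariant, and has gain at most one. The safeguard is never active in the network, which therefore realizes $F$.

**A crown contradicts (b), (c) and (d).** Let $C=I+\Pi_k$, so $\|C\|=2\cos(\pi/2k)$. Give each $a_l$ its own input port and each $b_r$ its own output port. With $t(x)$ the time of event $x$, set
$$
H_{rl}=C_{rl}\,z^{-(t(b_r)-t(a_l))}.
$$
This system is distributed. On the unit circle it differs from $C$ by diagonal unitary factors, so $\|H\|=\|C\|$.

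Let $\mathcal D$ consist of the events below some $b_r$. For $x\in\mathcal D$, choose $r$ with $x\preceq b_r$ and set $\phi^x_l=C_{rl}\in\{\pm1\}$ for $l\in I(x)$. If $|I(x)|\le1$, the assumption of Lemma 2 is automatic for arcs leaving $x$. If $|I(x)|=2$, Definition 4 makes $r$ unique, and every $y\succeq x$ in $\mathcal D$ has the same $r$. So Lemma 2 applies.

Output $r$ at event $b_r$ equals $2$, and (6) gives $4k\le\gamma^2k$. Thus $\gamma\ge2$. Normalizing $H$ proves the last assertion. For $1<\gamma<1/\cos(\pi/2k)$, the normalized system contradicts (b) and (d). Divided by $\gamma$, it is a strict Lur'e operator without neurons, and it contradicts (c). ∎

The next result supplies crown-free topologies.

**Proposition 3.** A single one-way link, with any delay, is crown-free. So is a directed cycle of total delay one. The union of two crown-free topologies that share exactly one node is crown-free.

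*Proof.* After shifting the clock of one node, the events of a one-way link have the product order on $\{0,1\}\times\mathbb Z$. Any two events have a least upper bound, which excludes crowns of order two. No three events are pairwise incomparable, which excludes the others. The events of a cycle of total delay one are totally ordered.

For a union, the events at the shared node form a chain that belongs to both sides. The order within each side is unchanged, and comparisons between the sides pass through the chain. When they exist, let $a^+$ be the earliest chain event above $a$, and $b^-$ the latest chain event below $b$. For $a,b$ on different sides,
$$
a\preceq b\iff a^+\preceq b\iff a\preceq b^- .
$$
Assign each event of a supposed crown to one side.

Let $k=2$. We find an event between the $a$'s and the $b$'s in each case.

- If at least three events are on one side, replace the fourth, if necessary, by $a^+$ or $b^-$, and use (I) on that side.
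- If the $a$'s are on one side and the $b$'s on the other, take the later of $a_1^+$ and $a_2^+$.
- Otherwise we may assume that $a_1,b_1$ are on the first side, $a_2,b_2$ are on the second, and $a_1^+\preceq a_2^+$. Apply (I) on the second side to $a_1^+,a_2\preceq a_2^+,b_2$. The resulting event works because $a_2^+\preceq b_1$.

Let $k\ge3$. The relations $a_l\preceq b_r$ form a chordless cycle of length $2k$. Call an edge *crossing* if its ends are on different sides. Such edges exist because each side is crown-free.

Among the crossing edges, the lower end with the earliest $a^+$ is below all the upper ends. So there are at most two upper ends and, symmetrically, at most two lower ends. The cycle contains no four-cycle and has an even number of crossing edges, so it has exactly two. By the observation just made, they share an end or are joined by an edge. Hence one side contains just one event of the crown, or two adjacent events.

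In the first case, replace that event by $a^+$ or $b^-$. In the second, call the two events $a\preceq b$, and let $b'\succeq a$ and $a'\preceq b$ be their other neighbors. We have $a'\preceq b^-$, $a^+\preceq b'$ and $a'\not\preceq b'$, which forces $a^+\preceq b^-$. Replace $a,b$ by $a^+,b^-$. In both cases we obtain a crown within one side, a contradiction. ∎

Consequently, a tree is crown-free if each edge is one-way or has round-trip delay one. A two-way edge with delays $p$ and $q$ can be replaced by a path of $p+q$ edges of round-trip delay one, without changing the delays between the original nodes. The new nodes are *relays*: sub-operators with no exogenous input or output. **Every tree, with any delays, is therefore crown-free after relays are inserted.** For unit delays, one relay per two-way edge suffices.

**Remark 2.** Statement (d) cannot be made incremental for arbitrary operators. Take delay-free links $1\to2$ and $1\to3$, which form a crown-free topology. Let $\operatorname{sat}_c$ be the projection onto $[-c_+,c_+]$, where $c_+=\max(c,0)$. Define
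$$
f(u,c)=\operatorname{sat}_c(u_1)+\operatorname{sat}_{-c}(u_2),\qquad e_2=f(d_1,d_2),\qquad e_3=f(Od_1,d_3),
$$
where $d_1\in\mathbb R^2$ and $O$ is the rotation through $\pi/4$. Almost everywhere, the two rows of the Jacobian are unit vectors with inner product at most $1/\sqrt2$ in modulus. So the squared incremental gain is at most $1+1/\sqrt2$.

Suppose a model has sub-operators of incremental gain at most one, and apply inputs starting at time zero. The two link signals at that time are Lipschitz functions of $d_1(0)$. At a point of differentiability, their Jacobians satisfy $\|J_2\|_F^2+\|J_3\|_F^2\le2\gamma^2$. Large values of $d_2,d_3$ of either sign force each $J_i$ to map an orthonormal basis to vectors of length at least one. Hence $\gamma^2\ge2$.

### D. A complete free parametrization

The dimensions in the proof of (b) may grow as $\|H\|$ approaches $\gamma$. Strong connectivity removes this dependence.

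**Theorem 2.** Let $\mathcal G$ be strongly connected and crown-free, and let $\bar\tau=\max_{ij}\tau_{ij}$. Fix $\gamma$, an order $n$, and the ports and neurons of each node. Let $n_u$ be the total dimension of $d$ and $w$. Give every link and self-link the dimension
$$
\nu=n+n_u(\bar\tau+1).
$$
With free matrices $Z_i$ and free scalars $\eta_i$, define node $i$ at each time by
$$
\begin{bmatrix}e_i\\v_i\\m_i^{\rm out}\end{bmatrix}=2Z_i(I+Z_i^\top Z_i)^{-1}\begin{bmatrix}\rho_i\gamma d_i\\\rho_iw_i\\m_i^{\rm in}\end{bmatrix},\qquad w_i=\sigma(v_i),\qquad\rho_i=\tanh\eta_i,\tag{7}
$$
where $m_i^{\rm in}$ and $m_i^{\rm out}$ collect the arriving and departing signals, self-link included.

1. For all parameter values, the network is well posed and distributed, with incremental gain at most $\gamma$.
2. It attains $d\mapsto\Psi(\gamma d)$ for every strict distributed Lur'e operator $\Psi$ that has these neurons and a linear part of McMillan degree at most $n$.
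3. Without neurons and with $\rho_i=1$, it attains every distributed $H\in\mathcal{RH}_\infty$ of degree at most $n$ with $\|H\|\le\gamma$, including the case of equality.

*Proof.* The map $Z\mapsto2Z(I+Z^\top Z)^{-1}$ sends each singular value $s$ to $2s/(1+s^2)$. Its image is therefore the set of all contractions. Each node is thus a Lur'e operator, which proves 1).

For 2) and 3), it suffices to realize any distributed $H$ of degree at most $n$, with $n_u$ inputs and $\|H\|\le1$, by a linear model with bound one and dimensions $\nu$. In 2) we apply this to the linear part of $\Psi$ divided by a number $\rho<1$ that exceeds its norm, and take $\rho_i=\rho$.

Choose a minimal contractive realization of $H$ with state $\chi$. Append output rows that make its system matrix an isometry. Deliver the additional output to node 1 after a delay of $\bar\tau$. The augmented system $H^+:d\mapsto e^+$ is distributed and preserves total energy.

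By Theorem 1, $H^+$ has linear models with bounds decreasing to one. Their arc energies at time zero are quadratic forms on the finitely supported inputs, and (4) bounds them uniformly. This input space has a countable basis, so a subsequence converges pointwise. The limits $Q_\ell$ are local and positive semidefinite, and their shifts satisfy (3) for $H^+$ with bound one.

We claim that $\operatorname{rank}Q_\ell\le\nu$. By locality, we may assume that $d$ vanishes at positive times. Impose the $\nu$ linear conditions
$$
\chi(-\bar\tau)=0,\qquad d(-\bar\tau)=\dots=d(0)=0 .
$$
Then $e^+(t)=0$ for $t\ge0$, so all the input energy has left before time zero. Let $\ell$ start at node $j$. Apply (4) to the set of events that have negative time or lie below $(j,0)$. The arc of $\ell$ at time zero leaves this set, because no cycle is delay-free. Hence $Q_\ell(d)=0$, which proves the claim.

Write $Q_\ell(d)=|B_\ell d|^2$ with $B_\ell$ a linear map into $\mathbb R^\nu$. Define $m_\ell(t)$ by applying $B_\ell$ to the shift of $d$ that moves $t$ to zero. By (3), the assignment
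$$
(d_i(0),m_i^{\rm in}(0))\longmapsto(e_i^+(0),m_i^{\rm out}(0))
$$
is a well-defined linear contraction on the subspace obtained as $d$ varies. Extend it by zero on the orthogonal complement.

By shift invariance, the same contraction relates the signals at all times. They vanish before $d$ starts, so they form the unique solution of the resulting model. Deleting the additional output gives $H$. ∎

**Remark 3.** Training can follow [1, Alg. 1], with (7) evaluated separately at each node. The image of (7) may also contain operators of order greater than $n$.

On a finite horizon, Proposition 1 gives a parametrization of time-varying linear models with no redundancy: write each angle as the arctangent of a free parameter. This is a diffeomorphism onto an open convex set. For a differentiable loss that is convex in $T$, such as the squared prediction error, every stationary point in these parameters is a global minimizer.

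### E. The exact price of crowns

**Theorem 3.** Let $N\ge2$.

1. Every tree with links of delay one in both directions has price $\sqrt2$.
2. Every directed ring with $N$ nodes and positive delays has price
$$
\Lambda_N=\frac1N\sum_{k=1}^N\csc\frac{(2k-1)\pi}{2N}=\frac2\pi\log N+O(1).
$$
3. The complete directed graph with unit delays has price $\sqrt N$, the largest value for any topology with $N$ nodes.

These values do not decrease if nonlinear sub-operators are allowed.

*Proof.* **1)** For adjacent $i,j$, the events $(i,0),(j,0),(i,1),(j,1)$ form a crown of order two. Theorem 1 gives the lower bound.

Two-color the tree by $c(i)\in\{0,1\}$, and let $J$ multiply the ports of node $i$ by $(-1)^{c(i)}$. Put
$$
H_\pm(z)=\tfrac12\big(H(z)\pm JH(-z)J\big),\qquad\widehat H=\begin{bmatrix}H_+\\zH_-\end{bmatrix}.
$$
The parallelogram law gives $\|\widehat H\|\le\|H\|$. Block $(i,j)$ of $\widehat H$ contains only the lags $\tau_{ij},\tau_{ij}+2,\dots$. Therefore $\widehat H_{ij}(z)=z^{c(j)-c(i)}G_{ij}(z^2)$ for some $G$ with $\|G\|=\|\widehat H\|$.

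This $G$ is distributed on the same tree with delay zero from color 0 to color 1, and delay one in the other direction. That topology is crown-free, so $G$ has linear models with any bound above $\|G\|$. Replace $z$ by $z^2$ in such a model, and then change the link delays from zero and two to one. The delay of every path from $j$ to $i$ changes by $c(i)-c(j)$, so the new model realizes $\widehat H$. Finally, $H=[\,I\ \ z^{-1}I\,]\widehat H$, and this last factor acts within the nodes and has gain $\sqrt2$.

**2)** Number the nodes along the ring, and let $\delta$ be its total delay. The matrix $S=\sum_{p=0}^{N-1}\Pi_N^p$ has $S_{ij}=1$ for $i\ge j$ and $S_{ij}=-1$ for $i<j$. It is normal, with eigenvalues $2/(1-w)$ for $w^N=-1$. Its orthogonal polar factor $A$ therefore satisfies $\sum_{ij}S_{ij}A_{ij}=N\Lambda_N$.

The system $H=z^{-(\delta-1)}A$ is distributed and has gain one. In Lemma 2 take $a_j=(j,0)$, let $\mathcal D$ be the events with $t\le\delta-1$, and set $\phi_j^{(i,t)}=S_{ij}$.

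Rows $i$ and $i+1$ of $S$, taken cyclically, agree up to a common sign outside column $i+1$. For an arc from $(i,t)$ to node $i+1$ within $\mathcal D$, that column is not in $I(i,t)$, since a full turn takes time $\delta$. So the lemma applies. With Cauchy–Schwarz it gives
$$
\gamma^2N\ge\sum_i\Big(\sum_jA_{ij}S_{ij}\Big)^2\ge N\Lambda_N^2 .
$$

For the upper bound, write any distributed $H$ as $H^{\rm lo}+H^{\rm up}$, keeping the blocks with $i\ge j$ and $i<j$ respectively. We claim that
$$
\|H^{\rm lo}+\zeta H^{\rm up}\|\le\Lambda_N\|H\|\qquad\text{for }|\zeta|=1.\tag{8}
$$
Write $\zeta=w^N$ with $w=e^{\mathrm i\theta}$ and $0\le\theta\le2\pi/N$. Put $\omega=e^{2\pi\mathrm i/N}$ and $\lambda_k=\frac1N\sum_{p=0}^{N-1}(w\omega^k)^p$. Then $w^p=\sum_{k=0}^{N-1}\lambda_k\omega^{-kp}$ for $0\le p<N$. If $\Delta_w$ multiplies the ports of node $j$ by $w^j$, it follows that
$$
H^{\rm lo}+\zeta H^{\rm up}=\Delta_w^{-1}\Big(\sum_k\lambda_k\Delta_\omega^{-k}H\Delta_\omega^{k}\Big)\Delta_w .
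$$
Now let $p$ run in unit steps from $-(N-1)/2$ to $(N-1)/2$. The Dirichlet kernel formula gives $|\lambda_k|=\frac{(-1)^k}N\sum_pe^{\mathrm ip(\theta+2\pi k/N)}$. Summing the geometric series in $k$,
$$
\sum_k|\lambda_k|=\frac1N\sum_p\frac{e^{\mathrm ip(\theta-\pi/N)}}{\cos(\pi p/N)}\le\frac1N\sum_p\frac1{\cos(\pi p/N)}=\Lambda_N .
$$
This proves (8).

Unroll the ring $L$ times into a one-way path, which is crown-free. On this path, take the block Toeplitz system with $H^{\rm lo}$ on the diagonal and $H^{\rm up}$ on the first subdiagonal. It is distributed, and its norm is at most $\Lambda_N\|H\|$ by (8). Apply Theorem 1 and fold the path onto the ring. This gives $\kappa(H-H^{\rm up}/L)\le\Lambda_N\|H\|$. By Lemma 1,
$$
\kappa(H)\le\Lambda_N\|H\|+\sqrt N\,\|H^{\rm up}\|/L ,
$$
and we let $L\to\infty$.

**3)** Lemma 1 gives the upper bound on every topology. For the lower bound, take the unitary system $H_{ij}=z^{-1}\omega^{ij}/\sqrt N$ with complex ports. In Lemma 2 use $a_j=(j,0)$, the events with $t\le1$, and $\phi_j^{(i,1)}=\omega^{-ij}$. Earlier events have $|I(x)|\le1$, so the assumption holds. Each output at time one equals $\sqrt N$, and (6) gives $N^2\le\gamma^2N$. ∎

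## V. Numerical example

The three-tank system of [1] has the topology of a directed ring. Give its links unit delays, and consider the target
$$
H(z)=\frac{z^{-2}}3\begin{bmatrix}2&-2&-1\\1&2&-2\\2&1&2\end{bmatrix}.
$$
The constant factor is orthogonal, so $H$ has gain one. The lag of two steps makes $H$ distributed. Its sign pattern is $S$, and the absolute values in each row sum to $5/3$. By (6), every network model of $H$ has bound at least $5/3$, whatever its size and nonlinearities. Theorem 3 shows that no linear target on this ring is worse. The price of longer rings is as follows.

| $N$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\Lambda_N$ | 1.41 | 1.67 | 1.85 | 2.43 | 3.89 |

The effect of a relay is visible with two nodes joined by unit delays in both directions. The gain-one target $\frac{z^{-1}}{\sqrt2}\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$ requires a bound of at least $\sqrt2$. Now insert a relay that receives both inputs without delay, applies the rotation, and returns the results one step later. The delays between the two nodes are unchanged, and the bound drops to one.

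## VI. Conclusions

Interconnections of unit-gain sub-operators are complete, in the three senses of Theorem 1, exactly on crown-free topologies. These include all trees once relays are allowed. On the strongly connected ones, the local formula (7) reaches every strictly certified Lur'e model of a given order whose linear part respects the delays. On directed rings with positive delays, no choice of sub-operators avoids a logarithmic worst-case loss.

Two questions remain open here. One is the price of grids. The other is which nonlinear operators, beyond the Lur'e class, admit models with incrementally bounded sub-operators; Remark 2 shows that not all do.
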